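# Near-Sufficient Summaries and the Simulation Cost of Likelihood-free Inference for Overdispersed Models with Categorical Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Many simulators with categorical output first evolve a random population and then sample from it. The counts are then not multinomial, and when the categories have no fixed names the data reduce to a frequency spectrum. A summary of the spectrum of $n$ observations that is exactly sufficient for all such simulators needs order $\sqrt n$ bits. We prove that an explicit list of $O(n^{1/3}\ln n)$ counts and local power sums is sufficient up to any polynomially small error in total variation, for all these simulators and all alphabets at once. The exponent $1/3$ is optimal for the number of bits, and some logarithmic factor is unavoidable. If an arbitrarily small fixed fraction of the sample is given up, the optimal size is $\Theta(n^{1/3})$ bits. We deduce that $\exp(\Theta(n^{1/3}))$ simulator runs are necessary and sufficient, in the worst case, to recover the implicit likelihood or the posterior. The last two orders are also determined for every alphabet size, for several samples from one run, and for partly labelled categories.

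## 1 Introduction

A simulator-based model can be sampled, but its likelihood is only implicit (Diggle and Gratton, 1984; Cranmer et al., 2020). Inference usually proceeds by matching summaries of observed and simulated data, as in approximate Bayesian computation (ABC), or by fitting a surrogate likelihood. The first approach needs a small summary that loses little information. The second needs a family of surrogates that is rich enough and can be fitted from few runs.

Corander et al. (2022) study simulators with categorical output. They observe that the category frequencies are sufficient, and build tests and confidence sets from the Jensen–Shannon divergence (JSD) between observed and simulated frequencies. Their theory assumes multinomial counts on a small known alphabet. Their pneumococcal example goes beyond it, since the simulator evolves a random population which is sampled at two times. They handle this by merging 82 categories into four and estimating an effective sample size. They close by asking how much information is lost when simulator output is quantized.

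We take up this question for the count data themselves, with no restriction on the overdispersion or on the alphabet. How far can the data be reduced without losing information about any model, and how many runs does it take to recover the likelihood?

The main case is that of categories without fixed names, such as genotypes created by mutation during a run (Tanaka et al., 2006). The data are then the *frequency spectrum*, or profile, which records how many categories occur once, twice, and so on. For one sample of size $n$ from a large alphabet, and a small fixed error $\delta$, our results are as follows.

| Task | Optimal order | Results |
|---|---|---|
| Exactly sufficient summary | $\sqrt n$ bits | Proposition 4 |
| Summary sufficient up to $\delta$ | between $n^{1/3}\ln^{2/3}n$ and $n^{1/3}\ln^3n$ bits | Theorem 6, Proposition 13 |
| The same, giving up a small fixed fraction of the sample | $n^{1/3}$ bits | Theorems 9 and 12 |
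| Likelihood or posterior up to $\delta$ | $\exp(\Theta(n^{1/3}))$ runs | Theorems 10 and 12 |

Approximate sufficiency is due to Le Cam (1964). Hayashi and Tan (2018) found the smallest approximately sufficient statistics for regular families of fixed dimension, and Bansal et al. (2026) study information rates of model-specific summaries in simulation-based inference. Hao and Orlitsky (2020) compress the spectrum losslessly to nearly its entropy. That entropy is of order $\sqrt n$ for some populations (see Han and Shiragur, 2021, Section 1.2), so our gain does not come from ignoring improbable spectra.

The exponent $1/3$ is known in related problems. Acharya et al. (2012) place the redundancy of spectra between orders $n^{1/3}$ and $n^{1/3}\ln^2n$, and Han and Shiragur (2021) obtain the exponent for profile maximum likelihood. Redundancy measures how much the spectrum tells about the population. It suggests the right simulation budget, up to logarithms in the exponent, when each run discloses its population. It does not supply a small function of the *data* that carries the information, which is what we construct.

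Our main tool is the zero-free region for permanents and the Taylor expansion method of Barvinok (2016). Moments of the unknown probabilities were used by Valiant (2011), and local moments by Han et al. (2018). We use local moments of the observed counts. The construction in Section 4 is in the spirit of exact common information (Kumar et al., 2014).

Section 2 sets up the model. Sections 3 and 4 construct the two summaries, and Section 5 recovers the likelihood from simulations. Section 6 gives the lower bounds. Three technical proofs are placed in the appendices.

## 2 Populations, Frequency Spectra and Sufficiency

In this section we define the class of simulators and the sense in which a summary is to be sufficient for all of them.

### 2.1 Simulator-Based Models with a Latent Population

Let $\mathcal A=\{1,\dots,k\}$, $k\ge2$, be divided into $g$ *types* of equal size. The type of a category is observed, but names within a type carry no meaning. Fix an integer $r\ge1$. A *population* is an $r$-tuple $\mathbf P=(P_1,\dots,P_r)$ of distributions on $\mathcal A$, for instance the states of an evolving system at $r$ times. We write $p_{i,s}=P_s(i)$.

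A simulator $\mathbf M_C$ assigns to each parameter $\theta$ an arbitrary law $\Xi_\theta$ on populations. One *run* draws $\mathbf P\sim\Xi_\theta$ and then, independently for each $s$, draws $n$ i.i.d. observations from $P_s$. The observed data have the same form. We assume $g\le n$.

Let $X_i\in\mathbb N_0^r$ be the count vector of category $i$. The *spectrum* is
$$
\varphi(a,t)=\#\{i \text{ of type } a: X_i=t\},\qquad 1\le a\le g,\quad t\in\mathbb N_0^r\setminus\{0\}.
$$
It is all that remains of the counts when names within types are erased. Let $\Phi_n$ be the finite set of possible spectra and $L_{\mathbf P}$ the law of $\varphi$ given $\mathbf P$. The implicit likelihood is
$$
L_\theta(\varphi)=\int L_{\mathbf P}(\varphi)\,\Xi_\theta(d\mathbf P).
$$

Our bounds are expressed through
$$
d=(g^2n^r)^{1/(r+2)},\qquad \kappa=\min(k,d),\qquad \mathcal E=\kappa\ln\frac{2d}{\kappa}. \tag{1}
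$$
Note that $g\le d\le n$ and $d^{1+r/2}=gn^{r/2}$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $r$ unless otherwise stated.

**Example 1 (Unnamed categories).** If $g=r=1$, a spectrum is a partition of the integer $n$ into at most $k$ parts. For $k\ge n^{1/3}$ we have $\mathcal E=n^{1/3}\ln2$.

**Example 2 (Named categories).** If $g=k$, the spectrum is the full table of counts and $\mathcal E$ has order $k\ln(2n/k)$. The multinomial model of Corander et al. (2022) is the case where also $r=1$ and $\Xi_\theta$ is a point mass.

We measure errors by $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The symmetric JSD satisfies $\frac12\mathrm{TV}^2\le D_{\rm JS,1/2}\le(\ln2)\,\mathrm{TV}$, by Pinsker's inequality and Lin (1991). All results can therefore be restated for the JSD.

### 2.2 Exact and Approximate Sufficiency

A *summary* is a possibly randomized function $S$ of the spectrum with values in a finite set $\mathcal S$. Its *size* is $\ln|\mathcal S|$.

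**Definition 3.** A summary is *$\delta$-sufficient for sample size $n$* if there are laws $\nu_\sigma$ on $\Phi_n$, $\sigma\in\mathcal S$, such that
$$
\mathrm{TV}\Big(L_{\mathbf P},\ \sum_{\sigma}\Pr\nolimits_{\mathbf P}(S=\sigma)\,\nu_\sigma\Big)\le\delta\qquad\text{for every population }\mathbf P. \tag{2}
$$

By integration, Equation (2) then holds for $L_\theta$, for every simulator and every $\theta$. Any estimator, test or confidence set based on the spectrum can be applied to a draw from $\nu_S$ instead, and its distribution changes by at most $\delta$.

We also allow $S$ to be computed from more than $n$ observations per sample. In that case $n$ is a guaranteed effective sample size of the summary.

**Proposition 4.** *Let $g=r=1$ and $k\ge n$. The smallest size of a $0$-sufficient summary is $\ln|\Phi_n|\sim\pi\sqrt{2n/3}$.*

**Proof.** The functions $P\mapsto L_P(\varphi)$ are positive multiples of the monomial symmetric polynomials of degree $n$. These are homogeneous and linearly independent, hence linearly independent on the simplex. Thus the vectors $L_P$ span $\mathbb R^{\Phi_n}$. For $\delta=0$ they lie in the span of the $\nu_\sigma$, so $|\mathcal S|\ge|\Phi_n|$. The spectrum itself attains equality. The asymptotic formula is that of Hardy and Ramanujan (1918). ∎

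## 3 An Approximate Neyman Factorization

In this section we show that the large counts, together with local power sums of the other counts, are nearly sufficient. No observation is discarded.

### 3.1 The Summary

Fix $\delta\in(0,1)$ and set
$$
\Lambda=\ln\frac{20rn}{\delta},\quad R=\lceil\Lambda\rceil,\quad D=d\,\Lambda^{3r/(r+2)},\quad T=\Big\lfloor\frac nD\Big\rfloor,\quad \eta=\frac1{144r}.
$$
Cut $\{0,\dots,T\}$ into consecutive intervals with left endpoints
$$
e_0=0,\qquad e_{l+1}=e_l+1+\big\lfloor\eta\sqrt{e_l/\Lambda}\big\rfloor .
$$
The first interval is $\{0\}$. A *box* is a product of $r$ such intervals, other than $\{0\}^r$. A count vector is *large* if one of its coordinates exceeds $T$.

The summary $S(\varphi)$ has two parts. The first is the sorted list of pairs (type, count vector) of the categories with large count vectors. The second consists of the power sums
$$
\sum_{t\in B}\varphi(a,t)\,t^\alpha \tag{3}
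$$
for every type $a$, box $B$ and multi-index $\alpha\in\mathbb N_0^r$ with $|\alpha|\le R$. Here $t^\alpha=\prod_st_s^{\alpha_s}$ and $0^0=1$. The construction does not depend on $k$ or on the simulator.

### 3.2 Taylor Expansion of a Permanent

We use the following theorem of Barvinok (2016). *If a complex square matrix has $|z_{ij}-1|\le0.19$ for all $i,j$, then its permanent is nonzero.*

**Lemma 5.** *Let $\vartheta_i,u_j,v_j\in\mathbb R^r$, $1\le i,j\le K$, satisfy $|\langle\vartheta_i,u_j\rangle|\le1/18$ and $|\langle\vartheta_i,v_j\rangle|\le1/18$. If $\sum_ju_j^\alpha=\sum_jv_j^\alpha$ for all $|\alpha|\le R$, then*
$$
\Big|\ln\operatorname{per}\big(e^{\langle\vartheta_i,u_j\rangle}\big)-\ln\operatorname{per}\big(e^{\langle\vartheta_i,v_j\rangle}\big)\Big|\le K\,3^{-R-1}.
$$

**Proof.** Put $F_u(z)=\operatorname{per}(e^{z\langle\vartheta_i,u_j\rangle})/K!$. For $|z|\le3$ every entry is within $e^{1/6}-1<0.19$ of $1$, so $F_u$ has no zero on this disc. Let $f_u$ be its holomorphic logarithm with $f_u(0)=0$.

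On the disc we have $\operatorname{Re}f_u=\ln|F_u|\le K/6$. By Carathéodory's coefficient inequality, the $m$th Taylor coefficient of $f_u$ has modulus at most $2(K/6)3^{-m}$. The same holds for $f_v$.

The $m$th Taylor coefficient of $F_u$ is a polynomial of degree at most $m$ in the coordinates of $u_1,\dots,u_K$, invariant under permutations of these vectors. It is therefore a linear combination of sums $\sum u_{j_1}^{\alpha_1}\cdots u_{j_l}^{\alpha_l}$ over distinct indices, with $|\alpha_1|+\dots+|\alpha_l|\le m$. By inclusion–exclusion over coincidences among the indices, each such sum is a polynomial in the power sums of degree at most $m$.

Hence $F_u$ and $F_v$ agree through order $R$, and so do $f_u$ and $f_v$. It follows that
$$
|f_u(1)-f_v(1)|\le\frac{2K}3\sum_{m>R}3^{-m}=K3^{-R-1}.\qquad∎
$$

### 3.3 The Factorization

Write $t!=\prod_st_s!$ and
$$
h(\varphi)=\prod_{a,t}\frac1{\varphi(a,t)!\,(t!)^{\varphi(a,t)}}.
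$$

**Theorem 6.** *The summary $S$ consists of at most $CD$ integers and has size at most $CD\Lambda^2$. For every population $\mathbf P$ there is a function $G_{\mathbf P}\ge0$ such that*
$$
L_{\mathbf P}(\varphi)\ge G_{\mathbf P}(S(\varphi))\,h(\varphi)\ \text{ for all }\varphi,\qquad \sum_\varphi G_{\mathbf P}(S(\varphi))\,h(\varphi)\ge1-\delta. \tag{4}
$$
*In particular, $S$ is $\delta$-sufficient for sample size $n$, with $\nu_\sigma$ proportional to $h$ on $\{S=\sigma\}$.*

For $g=r=1$ we have $D=n^{1/3}\Lambda$. The likelihood is itself a permanent, but of a matrix far from the all-ones matrix. The idea is to write most of it as a positive combination of products of permanents to which Lemma 5 applies. Relative error bounds are preserved by such combinations.

**Proof.** *Step 1: size.* At most $rn/(T+1)\le rD$ categories have large count vectors. If $T=0$ there are no boxes, so let $T\ge1$.

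For $l\ge1$ we have $e_{l+1}-e_l\ge\eta\sqrt{e_l/\Lambda}$ and $e_{l+1}\le3e_l$. Hence $\sqrt{e_{l+1}}-\sqrt{e_l}\ge\eta/(3\sqrt\Lambda)$, and there are at most $C\sqrt{T\Lambda}$ intervals. The number of power sums is at most
$$
Cg(T\Lambda)^{r/2}\Lambda^r\le Cgn^{r/2}\Lambda^{3r/2}D^{-r/2}=CD.
$$
Every recorded integer lies in $[0,rn^{R+1}]$, which gives the bound on the size.

*Step 2: typical placements.* A *cell* is a box, a singleton consisting of a large vector, or the singleton $\{0\}$. The cells partition $\mathbb N_0^r$. Let $B$ be a cell with lower corner $b$. Call coordinate $s$ *wide* if it takes more than one value on $B$. For a wide coordinate and $t\in B$,
$$
\sqrt{\Lambda/b_s}\le\eta,\qquad 0\le t_s-b_s\le\eta\sqrt{b_s/\Lambda}. \tag{5}
$$

A *placement* $\omega$ assigns a cell to every category. The counts induce a random placement. Put $\lambda_{i,s}=np_{i,s}$. Call $\omega$ *typical* if
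$$
\big|\sqrt{\lambda_{i,s}}-\sqrt{b_s}\big|\le2\sqrt\Lambda \tag{6}
$$
for every category $i$ and every wide coordinate $s$ of its cell, where $b$ is the lower corner of that cell.

By Equation (5), $|\sqrt{X_{i,s}}-\sqrt{b_s}|\le\sqrt\Lambda$ in wide coordinates. Lemma A.1 and a union bound show that the induced placement is typical except with probability
$$
\sum_{i,s}10\lambda_{i,s}e^{-\Lambda}=10rne^{-\Lambda}=\delta/2 .
$$

*Step 3: one placement.* Fix a typical $\omega$ and consider the joint probability $\Pr(\varphi,\omega)$. For a type $a$ and a cell $B\ne\{0\}$, let $J_{a,B}$ be the set of categories of type $a$ placed in $B$. Let $t_1,\dots,t_K$ list the vectors $t\in B$, each repeated $\varphi(a,t)$ times.

The probability vanishes unless $K=|J_{a,B}|$ for all $a,B$. This condition depends on $\varphi$ only through $S(\varphi)$. When it holds, summing the multinomial probabilities over the distinct arrangements gives
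$$
\Pr(\varphi,\omega)=\Big(\frac{n!}{n^n}\Big)^rh(\varphi)\prod_{a,B}\operatorname{per}\big(\lambda_i^{t_j}\big)_{i\in J_{a,B},\,j\le K}, \tag{7}
$$
where an empty permanent equals $1$.

Set $\vartheta_{i,s}=\ln(\lambda_{i,s}/b_s)$ in the wide coordinates of $B$, and $\vartheta_{i,s}=0$ in the others. Equations (5) and (6) give $|\sqrt{\lambda_{i,s}/b_s}-1|\le2\sqrt{\Lambda/b_s}\le1/2$ in wide coordinates. There $|\vartheta_{i,s}|\le8\sqrt{\Lambda/b_s}$, and so
$$
|\langle\vartheta_i,t-b\rangle|\le8r\eta=1/18\qquad\text{for all }t\in B.
$$

Now write $\lambda_i^{t_j}=\lambda_i^b\,b^{t_j-b}\,e^{\langle\vartheta_i,t_j-b\rangle}$ and take the row and column factors out of the permanent. The product $\prod_i\lambda_i^b$ does not depend on $\varphi$. The product $\prod_jb^{t_j-b}$ is determined by the power sums of degree at most one.

Suppose $S(\varphi)=S(\varphi')$. Then the vectors $t_j-b$ of the two spectra have equal power sums through degree $R$, in every cell and type. We apply Lemma 5 to each factor of Equation (7). The values of $K$ add up to at most $rn$, so
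$$
\frac{\Pr(\varphi',\omega)}{h(\varphi')}\ge e^{-\zeta}\,\frac{\Pr(\varphi,\omega)}{h(\varphi)},\qquad \zeta=rn3^{-R-1}\le\frac\delta2. \tag{8}
$$

*Step 4: summation.* Let $L^*(\varphi)$ be the sum of $\Pr(\varphi,\omega)$ over typical placements, and define
$$
G_{\mathbf P}(\sigma)=\min_{\varphi':\,S(\varphi')=\sigma}\frac{L_{\mathbf P}(\varphi')}{h(\varphi')}.
$$
The first inequality in Equation (4) is immediate. Summing Equation (8) over typical $\omega$ gives $G_{\mathbf P}(S(\varphi))h(\varphi)\ge e^{-\zeta}L^*(\varphi)$. By Step 2 the right side has total mass at least $(1-\delta/2)^2\ge1-\delta$.

Finally, both laws in Equation (2) dominate the measure $G_{\mathbf P}(S(\varphi))h(\varphi)$. Their distance is therefore at most $\delta$. ∎

Let $\Pi$ be a prior, let $\theta\sim\Pi$, and let $\varphi\sim L_\theta$ be the observed spectrum. We call the output $\widehat\theta$ of an algorithm a *$\delta$-accurate posterior draw* if the laws of $(\widehat\theta,\varphi)$ and $(\theta,\varphi)$ are within $\delta$ in total variation.

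**Corollary 7.** *For every prior and simulator, rejection ABC with exact matching of $S$ returns a $3\delta$-accurate posterior draw from $N=\lceil|\mathcal S|/\delta\rceil$ runs.*

**Proof.** Draw $\varphi'\sim\nu_{S(\varphi)}$ and $\theta'\sim\Pi(\cdot\mid S(\varphi))$. By Theorem 6, $(\theta,\varphi')$ is within $\delta$ of $(\theta,\varphi)$ in law. Since $S(\varphi')=S(\varphi)$, the pairs $(\theta,\varphi')$ and $(\theta',\varphi)$ have the same conditional law of the first coordinate given the second. Their second marginals are within $\delta$. Thus $\theta'$ is $2\delta$-accurate.

The parameter of the first matching run has the conditional law of $\theta'$. If $w_\sigma$ is the prior predictive probability of $\sigma$, no run matches with probability $\sum_\sigma w_\sigma(1-w_\sigma)^N\le|\mathcal S|/N\le\delta$. ∎

## 4 Effective Sample Size and a Summary of Optimal Order

In this section we remove all logarithmic factors, at the price of a small loss in effective sample size. Each count is replaced by a short random code from which a thinned count can be regenerated exactly.

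### 4.1 Coding One Count

**Lemma 8.** *Fix $q\in(0,1)$. For $t\in\mathbb N_0$ put $j=\lfloor\sqrt t\rfloor$. There is a random pair $(z,\rho)$, with $z\sim\mathrm{Bin}(t,q)$ and $\rho\in\mathbb Z$, such that*

*i) the conditional law of $z$ given $\rho$ depends on $t$ only through $j$;*

*ii) $E(1+|\rho|)^4\le C_q$ for all $t$.*

**Proof.** Draw $z\sim\mathrm{Bin}(t,q)$ and put $z_0=\lfloor qj^2\rfloor$. Apart from the factor $1/(t-z)!$, the binomial probability is a function of $t$ times a function of $z$. We cancel this factor with a hypergeometric draw $y$.

If $z\ge z_0$, set $u=t-j^2$, $v=z-z_0$ and $b=j^2-z_0$. Draw $y$ with probability $\binom uy\binom b{v-y}/\binom{b+u}v$ and let $\rho=y$. Since $b+u-v=t-z$, the joint probability of $(z,y)$ is
$$
\left[\frac{t!\,(1-q)^t}{(t-z_0)!}\binom uy\right]\left[\frac{v!}{z!}\Big(\frac q{1-q}\Big)^z\binom b{v-y}\right].
$$
The formula remains correct for $z>t$, because one of the binomial coefficients then vanishes.

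If $z<z_0$, set $u=j^2+2j-t$, $v=z_0-z$ and $b=j^2+2j-z_0$. Draw $y$ with probability $\binom vy\binom b{u-y}/\binom{b+v}u$ and let $\rho=-1-y$. Since $b+v-u=t-z$, the joint probability is
$$
\left[t!\,u!\,(1-q)^t\binom b{u-y}\right]\left[\frac1{z!\,(b+v)!}\Big(\frac q{1-q}\Big)^z\binom vy\right].
$$

The value of $\rho$ determines both the case and $y$. In each case the first bracket does not involve $z$, and the second involves $t$ only through $j$. This proves i).

If $j=0$ then $z=\rho=0$. Otherwise $u\le2j$ and $b\ge(1-q)j^2$. Given $z$, the $l$th factorial moment of the hypergeometric variable $y$ is at most $(uv/b)^l\le(C_qv/j)^l$. Moreover $v\le|z-qt|+3j$ and $E|z-qt|^4\le3t^2\le27j^4$. This proves ii). ∎

### 4.2 Coding the Spectrum

**Theorem 9.** *Let $\varepsilon,\delta\in(0,1)$. There is a randomized summary of the spectrum of $\lceil(1+\varepsilon)n\rceil$ observations per sample which is $\delta$-sufficient for sample size $n$ and has size at most $C\mathcal E$. Here $C$ depends only on $r,\varepsilon,\delta$.*

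**Proof.** Constants in this proof may depend on $r,\varepsilon,\delta$. For bounded $n$ the number of spectra is bounded and $\mathcal E\ge\ln2$. We may thus assume that $n$ is large.

*Step 1: encoding and decoding.* Put $n_2=(1+2\varepsilon/3)n$, $n_1=(1+\varepsilon/3)n$ and $q=n_1/n_2$. From each sample keep an independent $\mathrm{Poisson}(n_2)$ number of randomly chosen observations. This can be done from the spectrum alone, after naming the categories arbitrarily. We first argue as if enough observations were always available.

The resulting counts $t_{i,s}$ are independent $\mathrm{Poisson}(n_2p_{i,s})$ variables. Apply Lemma 8 to them independently. Give each category with $t_i\ne0$ the *label*
$$
(\text{type of }i,\ j_i,\ \rho_i)\in\{1,\dots,g\}\times(\mathbb N_0^r\setminus\{0\})\times\mathbb Z^r.
$$
The summary is the multiset of labels.

By Lemma 8 i), a decoder can draw for each label a vector $z$ from its correct conditional law, without knowing $\mathbf P$. This gives the spectrum of independent $\mathrm{Poisson}(n_1p_{i,s})$ counts. If each of the $r$ totals is at least $n$, subsampling to size $n$ yields exactly the law $L_{\mathbf P}$.

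By Chebyshev's inequality, the encoder or the decoder runs short of observations with probability at most $C/n\le\delta/2$. In that case it outputs a fixed value.

*Step 2: weights.* Give a label $\ell=(a,j,\rho)$ the weight $w_\ell=\|j\|_2^2\,(1+\|\rho\|_\infty)^4\ge1$. Since $\|j_i\|_2^2\le\sum_st_{i,s}$, Lemma 8 ii) bounds the expected total weight by $Cn$. For a suitable $W=Cn$, the total weight exceeds $W$ with probability at most $\delta/2$. In that case too the encoder outputs a fixed value. Equation (2) now holds.

There are at most $(2y)^r$ nonzero vectors $j\in\mathbb N_0^r$ with $\|j\|_2\le y$. Hence the number of labels of weight at most $x$ is bounded by
$$
g\sum_{\rho\in\mathbb Z^r}\frac{(2\sqrt x)^r}{(1+\|\rho\|_\infty)^{2r}}\le Cgx^{r/2}.
$$
Consequently $\sum_\ell e^{-\tau w_\ell}\le Cg\tau^{-r/2}$ for all $\tau>0$.

*Step 3: counting.* Let $M$ be the number of multisets with at most $k$ labels and total weight at most $W$. For $0<u\le1$ and $\tau>0$,
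$$
M\le u^{-k}e^{\tau W}\prod_\ell\big(1-ue^{-\tau w_\ell}\big)^{-1}.
$$
Expanding the logarithm gives
$$
\ln M\le k\ln\frac1u+\tau W+\sum_{m\ge1}\frac{u^m}{m}\,Cg(m\tau)^{-r/2}\le k\ln\frac1u+C\tau n+Cug\tau^{-r/2}.
$$
Choose $\tau=\kappa/n$ and $u=(\kappa/d)^{1+r/2}$. The last two terms are then at most $C\kappa$. The first is zero if $k\ge d$, and equals $(1+r/2)\kappa\ln(d/\kappa)$ otherwise. Hence $\ln(M+1)\le C\mathcal E$. ∎

## 5 Recovering the Implicit Likelihood from Simulations

Theorem 9 provides one finite family of laws whose mixtures approximate every implicit likelihood. In this section we fit the mixture weights. The larger sample of Theorem 9 serves only to prove that the family exists. All runs below have sample size $n$, and only their spectra are seen.

**Theorem 10.** *For every $\delta\in(0,1)$ there are a constant $C=C(r,\delta)$ and procedures with the following properties, for every simulator.*

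*i) From $e^{C\mathcal E}$ runs at any given $\theta$, one obtains a surrogate $\widehat L_\theta$ with $E\,\mathrm{TV}(\widehat L_\theta,L_\theta)\le\delta$.*

*ii) For any prior that can be sampled, on any parameter space, $e^{C\mathcal E}$ runs in total yield a $\delta$-accurate posterior draw.*

**Proof.** i) Apply Theorem 9 with $\varepsilon=1/2$ and error $\delta/6$. It gives laws $\nu_1,\dots,\nu_M$ with $M\le e^{C\mathcal E}$. By Equation (2), $L_\theta$ is within $\delta/6$ of some $Q$ in their convex hull $\mathcal H$.

We use the minimum distance estimate of Yatracos (1985). Let $\mathcal Y$ be the class of sets $\{\varphi:\sum_lc_l\nu_l(\varphi)>0\}$ with $c\in\mathbb R^M$, and write $\|\mu\|_{\mathcal Y}=\sup_{A\in\mathcal Y}|\mu(A)|$. On differences of elements of $\mathcal H$ this seminorm equals the total variation distance.

The class $\mathcal Y$ has VC dimension at most $M$. The empirical law $\widetilde L$ of $N$ simulated spectra therefore satisfies $E\|\widetilde L-L_\theta\|_{\mathcal Y}\le C_0\sqrt{M/N}$ for an absolute constant $C_0$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Let $\widehat L_\theta$ minimize $\|\cdot-\widetilde L\|_{\mathcal Y}$ over $\mathcal H$. Then
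$$
\mathrm{TV}(\widehat L_\theta,L_\theta)\le\frac\delta6+2\|Q-\widetilde L\|_{\mathcal Y}\le\frac\delta2+2\|L_\theta-\widetilde L\|_{\mathcal Y}.
$$
Taking $N=\lceil16C_0^2M/\delta^2\rceil$ proves i).

ii) Draw $\theta_1,\dots,\theta_J$ from the prior $\Pi$. Fit independent surrogates $\widehat L_1,\dots,\widehat L_J$ by i), with error $\delta/3$, and let $M$ be the corresponding number of components. Given the observed $\varphi$, return $\theta_I$, where $I=j$ with probability proportional to $\widehat L_j(\varphi)$. If all these values vanish, choose $I$ arbitrarily.

Suppose first that $\varphi$ were drawn from $J^{-1}\sum_j\widehat L_j$. By Bayes' rule, $(\theta_I,\varphi)$ would have the law $\Pi(d\theta)\,E\widehat L_\theta(\varphi)$. This is within $\delta/3$ of the target.

In reality $\varphi$ has the law $\overline L=\int L_\theta\,\Pi(d\theta)$ and is independent of the fits. This changes the joint law by at most
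$$
E\,\mathrm{TV}\Big(\overline L,\frac1J\sum_j\widehat L_j\Big)\le\frac\delta3+E\,\mathrm{TV}\Big(E\widehat L_1,\frac1J\sum_j\widehat L_j\Big).
$$
The weight vectors $w^{(j)}$ of the surrogates are i.i.d. probability vectors of length $M$. The last term is therefore at most $\sum_l(Ew^{(1)}_l/J)^{1/2}\le\sqrt{M/J}$. Take $J=\lceil9M/\delta^2\rceil$. The total number of runs is $JN\le e^{C\mathcal E}$. ∎

Part i) also applies to frequentist inference. An acceptance region of probability at least $1-\alpha$ under $\widehat L_\theta$ has expected probability at least $1-\alpha-\delta$ under $L_\theta$. Test inversion thus gives confidence sets with this coverage. For two parameter values, comparing the surrogates gives an expected average error within $2\delta$ of that of the exact likelihood ratio test.

## 6 Lower Bounds

In this section we show that Theorems 9 and 10 have the optimal order. The starting point is a large family of populations that the spectrum can tell apart. For $g=r=1$ and large alphabets, families of this order appear in Acharya et al. (2012).

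**Lemma 11.** *There is $d_0=d_0(r)$ such that, for $d\ge d_0$, there are $M\ge e^{c\mathcal E}$ populations and a function of the spectrum which identifies each of them with probability at least $19/20$.*

The proof is given in Appendix B.

**Theorem 12.** *Let $d\ge d_0$, with $d_0=d_0(r)$ large enough, and let $\delta\le1/10$.*

*i) Every summary that is $\delta$-sufficient for sample size $n$ has size at least $c\mathcal E$, however many observations it is computed from.*

*ii) Every procedure that satisfies either guarantee of Theorem 10 for all simulators needs at least $e^{c\mathcal E}$ runs. This holds even if $\theta\in\{0,1\}$, the runs are chosen adaptively, and each run discloses its population.*

**Proof.** We have $\mathcal E\to\infty$ as $d\to\infty$, uniformly in $k$. Constant factors in front of $M$ can therefore be absorbed by increasing $d_0$ and decreasing $c$.

i) Choose one of the $M$ populations uniformly, and apply the identifying function to a draw from $\nu_S$. By Equation (2) it succeeds with probability at least $17/20$. Any rule that sees only $S$ succeeds with probability at most $|\mathcal S|/M$. Hence $|\mathcal S|\ge17M/20$.

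ii) Discard one population if necessary, so that $M$ is even. Split the populations uniformly at random into two halves. Let $\Xi_0$ and $\Xi_1$ be uniform on the halves, and let $\theta$ be a fair bit. For every split, some rule based on $\varphi$ determines $\theta$ with error at most $1/20$.

Now give a procedure the populations of $N$ runs at each parameter value, and also the population behind the observed data. This covers every adaptive use of $N$ runs. Condition on the runs. Under either value of $\theta$, the observed population is one not seen in the runs with probability at least $1-2N/M$. By the symmetry of the random split, it is then uniform among the unseen populations.

The two conditional laws are thus within $2N/M$ in total variation. Every decision about $\theta$ has error at least $1/2-N/M$, averaged over the split.

On the other hand, surrogates as in Theorem 10 i) give a decision with error at most $1/20+2\delta\le1/4$. A $\delta$-accurate posterior draw disagrees with the rule above with probability at most $1/20+\delta$, so its error is at most $1/5$. In both cases $N\ge M/4$. ∎

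Finally, the loss of observations in Theorem 9 cannot be avoided without increasing the order of the size.

**Proposition 13.** *Let $g=r=1$ and $k\ge n^{1/3}$, with $n$ large. A summary of exactly $n$ observations that is $1/10$-sufficient for sample size $n$ has size at least $cn^{1/3}\ln^{2/3}n$.*

The proof is given in Appendix C.

## 7 Discussion and Conclusions

For unnamed categories, most of the bits in a frequency spectrum can be discarded without affecting inference about any simulator of the kind considered here. The large counts and the power sums in Equation (3) retain the information, and the rest can be regenerated from a law that does not involve the model. The quantity $\mathcal E$ in Equation (1) gives the order of the smallest summary under a small loss of effective sample size. It also gives the order of the logarithm of the simulation cost.

The simulation lower bound concerns the worst simulator and the recovery of its likelihood. It leaves room for cheap corrections in particular models, such as the one used by Corander et al. (2022). It shows that a correction estimated from $e^{o(\mathcal E)}$ runs cannot reproduce likelihood-based inference under arbitrary overdispersion.

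Several matters remain open. Without loss of observations, we locate the power of the logarithm for $g=r=1$ only between $2/3$ and $3$. Our constants are not optimized, and the summary of Section 3 compresses only for very large $n$. Theorem 10 counts simulator runs and makes no claim about computing time.

## Appendix A. A Tail Bound for Binomial Counts

**Lemma A.1.** *If $X$ is binomial with mean $\lambda$ and $\Lambda\ge1$, then $\Pr(|\sqrt X-\sqrt\lambda|>\sqrt\Lambda)\le10\lambda e^{-\Lambda}$.*

**Proof.** We have $Ee^{yX}\le\exp(\lambda(e^y-1))$ for all real $y$. Chernoff's inequality bounds the tail beyond $x$, on either side of $\lambda$, by $\exp(-x\ln(x/\lambda)+x-\lambda)$. From $\ln y\le y-1$ with $y=\sqrt{\lambda/x}$ we get
$$
x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2.
$$
The probability is thus at most $2e^{-\Lambda}$, which suffices for $\lambda\ge1$.

For $\lambda<1$ the event implies $X>\Lambda$. Markov's inequality for $e^X-1$ bounds its probability by $(e^{(e-1)\lambda}-1)/(e^\Lambda-1)\le10\lambda e^{-\Lambda}$. ∎

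## Appendix B. Proof of Lemma 11

*The populations.* Let $A=40\sqrt r$, let $\epsilon=\epsilon(r)$ be small, and take $d_0\ge\max(100,1/\epsilon)$. Put
$$
m=\min(k-1,\lfloor\epsilon d\rfloor),\qquad\mu=\frac n{8m}.
$$
Then $c\kappa\le m\le\kappa$. Choose $m$ *active* categories, at most $\lceil m/g\rceil$ of each type, and one further category. Consider the grid
$$
\Gamma=\{\mu+lA\sqrt\mu:\ l=0,\dots,\lfloor\sqrt\mu/A\rfloor\}^r\subset[\mu,2\mu]^r.
$$
Give each active category a set of $H=\lfloor|\Gamma|/\lceil m/g\rceil\rfloor$ grid points, disjoint from the sets of the other active categories of its type. Since $n\ge d\ge m$,
$$
\frac{|\Gamma|}{\lceil m/g\rceil}\ge c'\min\big\{(n/m)^{r/2},(d/m)^{1+r/2}\big\}\ge c'(d/m)^{1/2},
$$
with $c'$ independent of $\epsilon$. For small $\epsilon$ we thus have $H\ge(d/m)^{1/4}\ge16$. In particular the grid has more than one point, so $A\sqrt\mu\le\mu$.

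A *word* chooses for each active category one of its grid points as its vector of expected counts. The remaining mass, at least $3/4$ in each sample, goes to the further category. Each word thereby defines a population.

At most $2^mH^{m/2}$ words agree with a given word in at least $m/2$ positions. Greedy selection gives $M\ge(H/4)^{m/2}\ge H^{m/4}$ words, any two of which agree in fewer than $m/2$ positions. Since $d/m\ge\max(2,d/\kappa)$,
$$
\ln M\ge\frac m{16}\ln\frac dm\ge c\mathcal E.
$$

*Identification.* Say that a category of type $a$ *marks* the pair $(a,v)$, $v\in\Gamma$, if $\|X_i-v\|_\infty<A\sqrt\mu/2$. A category marks at most one pair, and only if all its counts lie in $(\mu/2,5\mu/2)$. The set of marked pairs is determined by the spectrum.

By Chebyshev's inequality, the further category marks a pair with probability at most $2/n$. An active category fails to mark its own pair with probability at most $8r/A^2$. By Markov's inequality, at least $m/4$ of them fail with probability at most $32r/A^2=1/50$.

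Thus, with probability at least $19/20$, the further category marks nothing and fewer than $m/4$ active categories fail. The true word then has more than $3m/4$ marked pairs. Any other selected word has fewer than $m/2$ pairs in common with it, and its other pairs can be marked only by failing categories. It therefore has fewer than $3m/4$ marked pairs. Choosing the selected word with the most marked pairs identifies the population. ∎

## Appendix C. Proof of Proposition 13

We show that the regenerated counts must be much closer to the actual counts than their sampling noise, and then count the summary values needed for this.

*Step 1: a prior.* Let $m=\lfloor c_0(n/\ln n)^{1/3}\rfloor$ with $c_0$ small. Put $\mu=n/(300m)$ and $\alpha_i=\mu(1+i/m)$ for $i\le m$. Draw independent $\lambda_i\sim\mathrm{Gamma}(\alpha_i,1)$, and then independent $X_i\sim\mathrm{Poisson}(\lambda_i)$.

The moment generating function of $X_i$ is $(2-e^y)^{-\alpha_i}$. Chernoff's inequality gives $\Pr(|X_i-\alpha_i|\ge x)\le2e^{-cx^2/\mu}$ for $0\le x\le\mu$. Take $x=\mu/(2m)$, and apply Chebyshev's inequality to $\sum_i\lambda_i$. For small $c_0$, with probability $1-o(1)$,
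$$
0<X_1<\dots<X_m\le3\mu,\qquad\sum_i\lambda_i\le n/100. \tag{C.1}
$$

When $\sum_i\lambda_i\le n/100$, let $P$ give probability $\lambda_i/n$ to category $i\le m$ and the remaining mass to one further category. The distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ (Barbour and Hall, 1984). Given their total, the first $m$ counts have the same multinomial law in both sampling schemes. Hence, given $\lambda$, the spectrum of $(X_1,\dots,X_m,n-\sum_iX_i)$ is within $1/100$ of $L_P$. We define this spectrum arbitrarily if the last entry is negative.

Apply the summary to this spectrum and draw a new spectrum from $\nu_S$. Let $X'$ list its $m$ smallest positive counts in increasing order, padded with zeros if necessary. Then $\lambda$ and $X'$ are conditionally independent given $X$. By Equations (2) and (C.1), the laws of $(\lambda,X')$ and $(\lambda,X)$ are within $0.12+o(1)$.

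*Step 2: $X'$ is close to $X$.* Put
$$
U=2\lambda-\alpha-X,\qquad U'=2\lambda-\alpha-X',\qquad Y=X-X'.
$$
The $U_i$ are independent with $EU_i^4\le C\mu^2$. So $\|U\|_2^2$ is within $C\mu\sqrt m$ of its mean with probability at least $0.95$. By Step 1, $\|U'\|_2^2$ lies in the same interval with probability at least $0.83-o(1)$.

Given $(X,X')$, the $\lambda_i$ are independent gamma variables with shape $\alpha_i+X_i$ and rate $2$. The $U_i$ are then centred with variances $\alpha_i+X_i$, which are at most $5\mu$ when $\max_iX_i\le3\mu$. Thus $|\langle U,Y\rangle|\le10\sqrt\mu\,\|Y\|_2$ with probability at least $0.95-o(1)$.

Since $\|Y\|_2^2=\|U'\|_2^2-\|U\|_2^2-2\langle U,Y\rangle$, there is a constant $C_1$ such that, for large $n$,
$$
\Pr\big(\|X-X'\|_2^2\le C_1\mu\sqrt m\big)\ge1/2. \tag{C.2}
$$

*Step 3: counting.* Every atom of $X_i$ has mass at most $E\lambda_i^{-1/2}\le C\mu^{-1/2}$. For a fixed vector $y$, Markov's inequality and $\mu\ge m$ give
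$$
\Pr\big(\|X-y\|_2^2\le C_1\mu\sqrt m\big)\le e^{C_1m}\prod_iEe^{-\sqrt m(X_i-y_i)^2/\mu}\le\big(Cm^{-1/4}\big)^m.
$$
Given $S$, the vector $X'$ is drawn independently of $X$. Summing over the values of $S$ bounds the probability in Equation (C.2) by $|\mathcal S|(Cm^{-1/4})^m$. Therefore
$$
\ln|\mathcal S|\ge\tfrac14m\ln m-Cm\ge cn^{1/3}\ln^{2/3}n.\qquad∎
$$
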